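# Attack Relations and the Complexity of Warranted Derivations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Šefránek and Šimko select preferred answer sets of a prioritized logic program by means of attacks between argumentation structures. Their rules for deriving attacks have negative premises, which refer to the relation being defined. We ask which relations satisfy this definition, and what they select.

A program may have no attack relation, or several with different preferred answer sets. Call a program irredundant if no basic argumentation structure can be derived from a different one. Such programs always have attack relations, and the possible sets of unattacked structures are exactly the fixed points of a monotone operator.

An irredundant program with ten rules has two answer sets and no preferred one under any attack relation. This refutes the theorem that the semantics satisfies Principle III. A narrower notion of blocking selects an answer set whenever an attack relation and a complete structure exist.

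Deciding whether an answer set is preferred is EXPTIME-hard, however the attack relation is chosen. Deciding whether it is preferred under some attack relation is NEXPTIME-complete. Both lower bounds hold for irredundant propositional programs with three answer sets and no strong negation.

## 1 Introduction

A preference relation on the rules of a logic program is meant to single out some of its answer sets. The prescriptive semantics of [2, 4] may single out none. Šefránek and Šimko [9], continuing [8], proposed a semantics intended to satisfy their *Principle III*: a program with an answer set has a preferred answer set.

They build argumentation structures from the rules of a program. An attack of a more preferred rule against a less preferred one is then propagated to larger structures by six rules, Q1–Q6. Four of these have a premise of the form "$C$ is not attacked" or "$C$ does not attack $A$". The definition of attack is therefore a nonmonotonic theory in its own right. In [9] it is used as if it had exactly one solution.

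Our goal is:

- to find out when the definition has solutions, and how they differ,
- to determine what can be said about preferred answer sets under all of them.

The contributions are as follows. Solutions need not exist (Proposition 3). For irredundant programs they exist, and a monotone operator describes their unattacked structures (Theorem 8). Principle III can fail under every solution (Theorem 11), but a change in the definition of blocking restores it whenever a solution and a complete structure exist (Theorem 13). The main result is that the inheritance of attacks along unfolding simulates games on exponentially large graphs. Recognizing a preferred answer set is consequently EXPTIME-hard for every choice of solution, and NEXPTIME-complete if any solution may be used (Theorem 19).

We know of no earlier complexity bound for this semantics. For comparison, the existence of a preferred answer set is in NP for the semantics of [2, 4] and for one semantics of Šimko [11], and in $\Sigma_3^p$ for his other one. A later paper [10] defines attacks between derivations. We did not have access to its text and make no claim about it.

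Several ideas are borrowed. We read negative premises as in the stable model semantics [6], following the treatment of transition rules in [1]. Our operator is modelled on Dung's characteristic function [5]. Enforcing the legality of moves by letting the opponent punish violations is a technique of Stockmeyer and Chandra [12].

## 2 Preliminaries

We recall the definitions of [9]. A prioritized program is a finite propositional extended logic program $P$ with a strict partial order $\prec$ on its rules. If $s\prec r$, then $r$ is more preferred. Bodies are sets. The objective and the default literals of a body form its positive and its negative part. For a set $X$ of default literals, $Cn(X)$ is the closure of $X$ under the rules of $P$, and $X$ is *self-consistent* if $Cn(X)$ is consistent. An answer set $S=S^+\cup S^-$ is a total interpretation with $S=Cn(S^-)$. We usually list only $S^+$.

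An *argumentation structure* $A=\langle Y\hookleftarrow X;Z\rangle$ has *conclusions* $Y(A)$, *assumptions* $X(A)$ and *conditions* $Z(A)$. It is *unconditional* if $Z=\emptyset$, and then $Z$ is omitted. A rule $r$ whose negative body is self-consistent and does not contradict its positive body gives the *basic* structure
$$\langle\{head(r)\}\hookleftarrow body(r)^-;\,body(r)^+\rangle .$$
We identify it with $r$. From now on, "rule" means such a basic structure. The other structures are obtained as follows.

- **R1.** A rule $r$ with $head(r)\in Z$ may be *inserted* into $M=\langle\{L\}\hookleftarrow X;Z\rangle$. The result is
$$u(M,r)=\langle\{L\}\hookleftarrow X\cup body(r)^-;\,(Z\setminus\{head(r)\})\cup body(r)^+\rangle .$$
The set $X\cup Z\cup body(r)\cup\{L\}$ must be consistent.
- **R2.** Unconditional structures $A,B$ give their componentwise union $A\cup B$.
- **R3.** Assumptions may be added to an unconditional structure.

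The resulting assumptions must always be self-consistent, and in R2 and R3 they must be consistent with the conclusions. All these side conditions hold if the literals involved belong to one answer set.

A *derivation* is a sequence of structures, each basic or obtained from earlier ones. It unravels into a *derivation tree* with rules at the leaves. A structure is *complete* if it is $\langle S^+\hookleftarrow S^-\rangle$ for a total interpretation $S$. Then $S$ is an answer set, and we write $S$ for the structure too.

An application of R1–R3 is a *step* from either of its inputs to its result. The other input, if there is one, is the *partner* of the step. As in [9], the two inputs of R1 are treated symmetrically. A *path* is a possibly empty sequence of consecutive steps. We say that $A$ *leads to* $B$, written $A\sqsubseteq B$, if there is a path from $A$ to $B$. We write $A\sqsubseteq_{\mathcal U}B$ if some such path has all its partners in $\mathcal U$.

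**Proposition 1.**

(a) Assumptions grow along a path, and every partner leads to the end of the path.

(b) A conclusion can be lost only at a step where the current structure is inserted into its partner.

(c) Let $B$ be unconditional. Every derivation of $B$ contains rules that lead to $B$ and suffice to obtain $Y(B)$ from $X(B)$. If $A\sqsubseteq B$, then $Y(A)\cup Z(A)\subseteq Cn(X(B))$.

*Proof.* Parts (a) and (b) are immediate. By induction on derivation trees, the conclusions of a structure follow from its assumptions and conditions by the rules at the leaves. This gives the first claim of (c). The second follows by backward induction along the path: if the body of an inserted rule lies in $Cn(X(B))$, so does its head. □

## 3 Attacks

A pair of rules $(r,s)$ is a *basic attack* if $s\prec r$ and $\mathit{not}\ head(r)\in body(s)$. The rules Q1–Q6 of [9] say the following. Suppose that $A$ attacks $B$.

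- If a step from $A$ to $A'$ has no partner, or an unattacked partner, then $A'$ attacks $B$ (Q2, Q3, Q5).
- If a step from $B$ to $B'$ has no partner, or a partner that does not attack $A$, then $A$ attacks $B'$ (Q1, Q4, Q6).

There are to be no other attacks. We make this self-reference explicit.

**Definition 2.** Let $\mathcal U$ be a set of structures and $T$ a relation on structures. An *attack derivation* for $(\mathcal U,T)$ is a sequence of pairs (attacker, target) that starts with a basic attack. Each further pair comes from its predecessor $(A,B)$ in one of two ways.

- A *left step* replaces $A$ using a step whose partner, if any, lies in $\mathcal U$.
- A *right step* replaces $B$ using a step whose partner $C$, if any, satisfies $(C,A)\notin T$. We say that it *tests* $(C,A)$.

Let $\Gamma_{\mathcal U}(T)$ be the set of derivable pairs, and $N(T)$ the set of structures not attacked in $T$. We call $T$ an *attack relation* if $T=\Gamma_{N(T)}(T)$. □

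A derivation of $(A,B)$ from $(r,s)$ shows that $r\sqsubseteq_{\mathcal U}A$ and $s\sqsubseteq B$. In an attack relation, an unattacked structure that attacks $B$ also attacks everything $B$ leads to.

Fix an attack relation. Following [9], a derivation $\sigma$ of $A$ is *blocked* if some attack derivation of a pair $(B,A)$, with $B$ complete, has all its targets in $\sigma$. Otherwise $\sigma$ is *warranted*. An answer set is *preferred* if its complete structure has a warranted derivation.

**Proposition 3.** The following program, with $s\prec r\prec t\prec e$, has no attack relation.
$$\begin{array}{ll}
m_1:\ h\leftarrow a,x,y,\mathit{not}\ g\qquad & e:\ g\leftarrow z,\mathit{not}\ a,\mathit{not}\ b\\
m_2:\ h\leftarrow b,x,y,\mathit{not}\ g & f_0:\ y\leftarrow g\\
r:\ a\leftarrow z,\mathit{not}\ b,\mathit{not}\ g & f:\ y\leftarrow z,\mathit{not}\ a,\mathit{not}\ b\\
t:\ b\leftarrow z,\mathit{not}\ g & s:\ x\leftarrow x,\mathit{not}\ a
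\end{array}$$

*Proof.* All sets of assumptions are self-consistent and all structures are conditional. The basic attacks are $(e,t)$, $(e,r)$, $(t,r)$ and $(r,s)$. We have $f=u(f_0,e)$. Put $M=u(m_1,r)$ and
$$A=u(M,f)=u(u(m_2,t),f)=\langle\{h\}\hookleftarrow\{\mathit{not}\ a,\mathit{not}\ b,\mathit{not}\ g\};\{x,z\}\rangle .$$
The consistency condition of R1 has these consequences. The rule $f_0$ cannot be inserted anywhere, $e$ only into $f_0$, and $r$ only into $m_1$. The rule $f$ can be inserted only into structures to which $r$ or $t$ leads. The structure $A$ arises only by inserting $f$, or by inserting $s$ into $A$ itself.

Suppose that $T$ is an attack relation. The rules $m_1,m_2,f_0,f$ are unattacked, since no target of a basic attack leads to them. By left steps from $e$, the rule $f$ attacks $r$ and $t$, and hence everything they lead to. Left steps also give $(A,s)$ from $(r,s)$, and $(A,r)$ from $(t,r)$. Since $m_1$ attacks nothing, $A$ attacks $M$.

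If $(A,A)\notin T$, the right step from $s$ to $A$ with partner $A$ derives $(A,A)$. So $(A,A)\in T$. Consider a derivation of it. Its first attacker is not $e$, because every path from $e$ to $A$ inserts $f$ into an attacked partner. Thus $f$ attacks all its attackers and cannot be the partner of a right step.

The first target is $r$ or $s$, and neither leads to $f$. So the target first becomes $A$ by the step from $s$ with partner $A$, and the derivation starts with $(r,s)$. Since $s$ is attacked, the only possible attackers are $r$, $M$ and $A$. But $A$ attacks all three, so this step is forbidden. □

In this program one rule is derived from others. We show that nothing else can prevent existence.

**Definition 4.** A program is *irredundant* if no rule leads to a different rule. □

By Proposition 1(a), pairwise incomparable negative bodies suffice. So any program can be made irredundant by adding to each rule a *tag* $\mathit{not}\ p$, with its own fresh atom $p$.

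**Definition 5.** A structure $C$ *answers* a rule $r$ with respect to $\mathcal U$ if $t\sqsubseteq_{\mathcal U}C$ for some basic attack $(t,r)$. Let $F(\mathcal U)$ be the set of structures $B$ with the following property: for every basic attack $(r,s)$, every path from $s$ to $B$ has a partner that answers $r$. □

The operator $F$ is monotone. In an irredundant program, for every $T$ and every rule $r$,
$$(C,r)\in\Gamma_{\mathcal U}(T)\iff C\text{ answers }r\text{ with respect to }\mathcal U. \tag{1}$$

**Proposition 6.** Let $P$ be irredundant and $T=\Gamma_{\mathcal U}(T)$. Then $N(T)\subseteq F(\mathcal U)$. Equality holds if $\mathcal U\subseteq F(\mathcal U)$.

*Proof.* If $B\notin F(\mathcal U)$, then by (1) right steps along the offending path show that $B$ is attacked.

Next, there is no basic attack $(r,s)$ with $r\sqsubseteq B$, $s\sqsubseteq B'$ and $B,B'\in F(\mathcal U)$. Otherwise choose one with $r$ maximal in $\prec$. A path from $s$ to $B'$ has a partner answering $r$. This gives a basic attack $(t,r)$ with $t\sqsubseteq B'$, contrary to maximality.

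Now let $\mathcal U\subseteq F(\mathcal U)$, and suppose that an attack against some $B\in F(\mathcal U)$ is derived from $(r,s)$. One of its right steps has a partner $C$ that answers $r$. Thus $(C,r)\in T$, while $(C,A)\notin T$ for the attacker $A$ at that moment. So at some left step between $r$ and $A$, the structure $C$ ceases to attack the attacker. As $T$ is closed under right steps, that step has a partner $U\in\mathcal U$ which attacks $C$. Hence there is a basic attack $(r',s')$ with $r'\sqsubseteq U$ and $s'\sqsubseteq C\sqsubseteq B$. We have just excluded this. □

**Proposition 7.** If $P$ is irredundant, then for every $\mathcal U$ there is a $T$ with $T=\Gamma_{\mathcal U}(T)$.

*Proof.* Give a pair $(A,B)$ the *type* $(X(A),X(B))$ and the *weight* $|X(A)|+|X(B)|$. A derivation of a pair of type $(X,X')$ tests only pairs of smaller weight and pairs of type $(X',X)$. We construct $T$ by induction on weight. Let $T_<$ be the part already built.

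For $X\ne X'$, the derivable pairs of type $(X,X')$ are an antitone function of the pairs of type $(X',X)$ put into $T$, and vice versa. A fixed point of the monotone composition settles both types.

For the type $(X,X)$, let $\Phi(E)$ consist of the pairs of this type in $\Gamma_{\mathcal U}(T_<\cup E)$. Put $E_1=\Phi(\emptyset)$ and $E_0=\Phi(E_1)$. Since $\Phi$ is antitone, $E_0\subseteq E_1$ and $E_0\subseteq\Phi(E_0)$. It remains to show $\Phi(E_0)\subseteq\Phi(E_1)$.

Take a derivation, valid for $E_0$, of a pair of type $(X,X)$ from $(r,s)$. Then $\mathit{not}\ head(r)\in X$. By Proposition 1(c), every attacker with assumptions $X$ is conditional.

**Case 1:** $X(r)=X$. Then $r$ is conditional and violates the consistency condition of R1 in either role. So the attacker is $r$ throughout, and all tested pairs have target $r$. By (1), $E_0$ and $E_1$ agree on them.

**Case 2:** $X(r)\neq X$. Let $A_0$ be the last attacker whose assumptions differ from $X$. Every later left step uses R1, and its inserted rule $\rho$ satisfies $\mathit{not}\ head(\rho)\notin X$. By irredundancy $\rho$ is the partner, since an attacker that is a rule equals $r$. Also by irredundancy, no pair $(\rho,C)$ with $X(C)\subseteq X$ is derivable.

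Suppose that a right step tests $(C,A')$, where $A'$ comes after $A_0$. If $(C,A_0)\in T_<$, then right steps along the path from $A_0$ to $A'$ derive $(C,A')$ even for $E_1$. This puts $(C,A')$ into $T_<\cup E_0$, a contradiction. So all these right steps can be made while the attacker is still $A_0$, with the remaining left steps postponed. The new derivation tests only pairs of smaller weight, and is valid for $E_1$. □

**Theorem 8.** Let $P$ be irredundant. The sets $N(T)$, for attack relations $T$, are exactly the fixed points of $F$. In particular, attack relations exist, and these sets form a complete lattice.

*Proof.* If $T$ is an attack relation, apply Proposition 6 with $\mathcal U=N(T)$. Conversely, let $\mathcal U=F(\mathcal U)$ and take $T$ from Proposition 7. Proposition 6 gives $N(T)=\mathcal U$. The last claim is the Knaster–Tarski theorem. □

**Example 9.** Consider the irredundant program
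$$\alpha: a\leftarrow\mathit{not}\ b,\quad \beta: b\leftarrow\mathit{not}\ a,\quad t: k\leftarrow\mathit{not}\ p,\quad r: g\leftarrow\mathit{not}\ k,\quad s: y\leftarrow\mathit{not}\ g,$$
with $\alpha\prec\beta$ and $s\prec r\prec t$. Its answer sets are $\{a,k,y\}$ and $\{b,k,y\}$.

Let $\mathcal V$ be the set of structures that do not conclude $y$. If $B$ concludes $y$, then $B=s\cup B$, and $B$ does not answer $r$ with respect to $\mathcal V$. So $F(\mathcal V)\subseteq\mathcal V$, and the least fixed point $\mathcal U$ lies in $\mathcal V$. Then $s$ is the only rule with a $\sqsubseteq_{\mathcal U}$-path to a complete structure, and $s$ attacks nothing. Both answer sets are preferred.

On the other hand, $t\cup s\in F(\{t\cup s\})$, so the greatest fixed point contains $t\cup s$. There the attack $(\beta,\alpha)$ is inherited by the complete structures, and $\{a,k,y\}$ is not preferred. □

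## 4 Principle III

The next proposition is used here and in Section 6.

**Proposition 10.** Let $P$ be irredundant.

(a) For every $\mathcal U$, a rule lies in $F(\mathcal U)$ iff it is not the target of a basic attack.

(b) Let $\mathcal U=F(\mathcal U)$. Suppose that every unconditional rule whose head occurs in a positive body is the target of a basic attack. Then no conditional rule $\rho$ satisfies $\rho\sqsubseteq_{\mathcal U}B$ with $B$ unconditional.

(c) Let $t$ have positive body $\{y\}$ and a head other than $y$, and let $s$ be an unconditional rule with head $y$. Suppose that $V=u(t,s)$ exists and no other rule leads to it. If $t$ is not the target of a basic attack, and $(t,r)$ is a basic attack whenever $(r,s)$ is, then $V\in F(\mathcal U)$ for every $\mathcal U$.

*Proof.* For (a), the empty path has no partner, and no other rule leads to the given one. For (b), the first unconditional structure on the path is obtained by inserting an unconditional rule. That rule is the partner, and it lies outside $\mathcal U$ by (a). For (c), a path from $s$ to $V$ must insert $s$ into a conditional structure that leads to $V$. The only such structure is $t$, and it answers every attacker of $s$. □

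**Theorem 11.** There is an irredundant program with ten rules and two answer sets that has no preferred answer set under any of its attack relations.

*Proof.* For $i,j\in\{1,2\}$ write $i'=3-i$ and $j'=3-j$. Take
$$\begin{array}{ll}
r_i: & g_i\leftarrow\mathit{not}\ g_{i'},\mathit{not}\ c_{i'1},\mathit{not}\ c_{i'2}\\
s_{ij}: & c_{ij}\leftarrow\mathit{not}\ g_{i'},\mathit{not}\ c_{i'1},\mathit{not}\ p_{ij}\\
t_{ij}: & c_{ij}\leftarrow c_{ij'},\mathit{not}\ q_{ij}
\end{array}$$
with $s_{ij}\prec r_{i'}\prec t_{ik}$ for all $i,j,k$. The negative bodies are pairwise incomparable, so attack relations exist. The answer sets are $S_i=\{g_i,c_{i1},c_{i2}\}$. The basic attacks are $(r_{i'},s_{ij})$ and $(t_{ij},r_{i'})$.

Fix an attack relation and let $\mathcal U$ be its set of unattacked structures. By Proposition 10(c), each $V_{ij}=u(t_{ij},s_{ij'})$ lies in $\mathcal U$. Joining $r_i$ with $V_{i1}$ and $V_{i2}$, and then adding assumptions, shows $r_i\sqsubseteq_{\mathcal U}S_i$. By Proposition 10(b) and (1), $S_i$ does not attack $r_{i'}$.

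Let $\sigma$ be a derivation of $S_i$. By Proposition 1(c), it contains some $s_{ij}$. Since $s_{ij}\cup S_i=S_i$, a right step with partner $S_i$ takes $(r_{i'},s_{ij})$ to $(r_{i'},S_i)$. Left steps then give $(S_{i'},S_i)$. The only targets are $s_{ij}$ and $S_i$, so $\sigma$ is blocked. □

The proof of Principle III in [9] infers that the attack rules cannot be applied along a blocked derivation. The inference fails here, because the unattacked $V_{ij}$ is built from an attacked rule. The blocking attack bypasses $V_{ij}$ by a step that need not be a step of $\sigma$. This suggests a remedy.

**Definition 12.** A derivation tree of $A$ is *branch-blocked* if, for some complete $B$, the pair $(B,A)$ has an attack derivation whose right steps are the steps of a branch of the tree, from a leaf to the root. A complete structure is *branch-preferred* if one of its trees is not branch-blocked. □

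**Theorem 13.** If a program has a complete structure, then under each of its attack relations some complete structure is branch-preferred.

*Proof.* Let $\mathcal U$ be the set of unattacked structures. Consider the rules $r$ with $r\sqsubseteq_{\mathcal U}B$ for some complete $B$. If there are none, no complete structure attacks anything, and we are done.

Otherwise choose such an $r$ maximal in $\prec$. Turn its path to $B$ into a derivation tree by attaching trees for the partners. A blocking attack cannot start at the leaf $r$, since its first attacker would contradict maximality. Every other branch passes through one of the partners, and these are unattacked. □

## 5 Games

A *succinct game* is given by 3-CNF formulas $\varphi_0,\dots,\varphi_3$ in $2n$ variables, where $n\ge1$ and the clauses are nonempty. Its vertices are the pairs $(k,v)\in\mathbb Z_4\times\{0,1\}^n$, and $k$ is the *layer* of the vertex. There is an edge from $(k,v)$ to $(k+1,v')$ iff $\varphi_k(v,v')$ holds. A *labelling* marks each vertex as winning or losing, so that a vertex is winning iff it has a losing successor. An acyclic game has exactly one labelling.

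**Proposition 14.** Let a succinct game and vectors $v^1,v^2$ be given.

(a) Deciding whether $(0,v^2)$ is winning is EXPTIME-hard for acyclic games in which $(0,v^1)$ has no successor.

(b) Deciding whether some labelling makes $(0,v^1)$ losing and $(0,v^2)$ winning is NEXPTIME-hard.

*Proof.* We may describe the edges by a circuit. To obtain 3-CNF formulas, append to $v'$ the values of the gates, and ignore the corresponding bits of $v$. Vertices that differ only in these bits have the same successors, and hence the same label.

For (a), EXPTIME equals alternating polynomial space [3]. Take the configuration graph of such a machine, with a step counter, and with idle moves that make the players alternate and leave the loser without a move. Add an isolated vertex $(0,v^1)$.

For (b), satisfiability of a 3-CNF formula whose clauses are described by a circuit is NEXPTIME-complete [7]. Give each literal $\ell$ a cycle $\ell_0\to\ell_1\to\ell_2\to\ell_3\to\ell_0$ through the four layers. The cycle has two labellings. Call $\ell$ *chosen* if $\ell_2$ loses, or equivalently if $\ell_3$ wins.

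Let $(0,v^1)$ point to one vertex for each clause, and let that vertex point to $\ell_2$ for the literals $\ell$ of the clause. Then $(0,v^1)$ loses iff every clause has a chosen literal.

Let $(0,v^2)$ point to a single vertex, which points to one vertex for each variable $x$. Let the latter point to $x_3$ and $(\neg x)_3$. Then $(0,v^2)$ wins iff no two complementary literals are chosen. Both requirements can be met iff the formula is satisfiable. □

We now translate a game with vectors $v^1,v^2$ into a program of polynomial size.

**Atoms.** A *token* is an atom $[k,j,\lambda,\mu]$, with *phase* $k\in\mathbb Z_4$, *track* $j\in\{1,\dots,n\}$ and bits $\lambda,\mu$. The *row*
$$R(k,v,v')=\{[k,j,v_j,v'_j]\mid 1\le j\le n\}$$
is *legal* if $\varphi_k(v,v')$ holds. Let $\Omega$ consist of the tokens and the atoms $c_0,c_1,q_1,\dots,q_n$. Put $K=\Omega\cup\{w,z\}$.

There are two players, $0$ and $1$. Player $i$ *owns* the phases $k\equiv i\pmod 2$. The *faults* of player $i$ are the following sets, where $k$ is a phase owned by $i$:

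- $\{c_i\}$;
- two different tokens of phase $k$ in one track;
- a token of phase $k$ together with a token of phase $k-1$;
- at most three tokens of phase $k$, in different tracks, whose bits falsify a clause of $\varphi_k$;
- for $i=1$ only, $q_j$ together with a token in track $j$.

**Rules.** Player $i$ has the rules M1–M3. Player 1 also has M4. For $m=1,2$, the *entry rules* E0 belong to player 0 and the entry rules E1 to player 1.
$$\begin{array}{lll}
\text{M1} & [k,j,\mu,\nu]\leftarrow[k-1,j,\lambda,\mu] & k\text{ owned by }i\\
\text{M2} & c_i\leftarrow z\quad\text{and}\quad c_i\leftarrow c_i,y & y\in\Omega\setminus\{c_i\}\\
\text{M3} & w\leftarrow c_i,D & D\text{ a fault of player }1-i\\
\text{M4} & q_j\leftarrow z &\\
\text{E0} & z\leftarrow\mathit{not}\ e_m\quad\text{and}\quad[0,j,v^m_j,\nu]\leftarrow\mathit{not}\ e_m\quad &\\
\text{E1} & x\leftarrow y,\mathit{not}\ e_m & x,y\in K,\ x\ne y
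\end{array}$$
We add the rules
$$\varepsilon_m: e_m\leftarrow\mathit{not}\ e_{3-m},\qquad \beta: b\leftarrow\mathit{not}\ e_2,\qquad \delta: d\leftarrow\mathit{not}\ a,\mathit{not}\ K .$$
Each rule listed so far receives its own tag, and each except $\delta$ receives $\mathit{not}\ d$. Let $X_0$ consist of $\mathit{not}\ d$ and all the tags, and put $X_m=X_0\cup\{\mathit{not}\ e_m\}$ for $m=1,2$. The last two rules are
$$\omega: h\leftarrow w,z,X_0,\qquad \alpha: a\leftarrow\mathit{not}\ b,X_1 .$$

**Preferences.** The order is generated by $\delta\prec\alpha\prec\beta$ and by $s\prec\delta\prec t$, for all rules $s$ of player 0 and $t$ of player 1. The basic attacks are exactly $(\delta,s)$, $(t,\delta)$, $(\alpha,\delta)$ and $(\beta,\alpha)$, for such $s$ and $t$.

If $d$ is true, only $\delta$ fires. If $d$ is false, exactly one $e_m$ is false, and the corresponding entry rules derive all of $K$. So the answer sets are
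$$S_1=K\cup\{h,a,e_2\},\qquad S_2=K\cup\{h,b,e_1\},\qquad S_3=\{d\}.$$

The program is irredundant. No other rule leads to a rule with just one tag, by Proposition 1(a). No conditional structure concludes $a$, so $\alpha$ arises only from itself. Finally, an insertion into $\omega$ that keeps the assumptions $X_0$ removes $w$, and no further such insertion restores it.

**Positions and moves.** A *position* is a structure whose only conclusion is $h$ and whose assumptions are $X_0$, $X_1$ or $X_2$. The positions with assumptions $X_0$ are $\omega$ and
$$[Z]=\langle\{h\}\hookleftarrow X_0;Z\cup\{z\}\rangle\qquad(Z\subseteq\Omega).$$
Indeed, only entry rules can remove $z$ or add $w$. Every $[Z]$ is obtained by inserting $w\leftarrow c_0,c_1$ into $\omega$ and then using M2. The unconditional positions are $H_m=\langle\{h\}\hookleftarrow X_m\rangle$ for $m=1,2$. They are obtained from $\omega$ by two entry rules.

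An *$i$-move* from a position $B$ to a position $M$ exists if $B$ is obtained from $M$ by inserting a nonempty sequence of rules of player $i$. Moves thus run against the direction of derivation. *Undoing* a rule requires its positive body to be among the current conditions. It adds the head, and may delete other atoms of the positive body. There is no move from $\omega$.

**Proposition 15.** Let $\mathcal U$ contain all rules of player 1 and no rule of player 0. Let $W_0$ be the set of positions outside $\mathcal U$, and $W_1$ the set of conditional positions that answer $\delta$.

(a) A position lies outside $F(\mathcal U)$ iff some 0-move from it ends outside $W_1$.

(b) A conditional position lies in $W_1$ iff some 1-move from it ends outside $W_0$.

*Proof.* By Proposition 1(b), only $\omega$ and the players' rules lead to positions. Consider a path from a player's rule $\rho$ to a position. By irredundancy, when the path leaves $\rho$ for the last time, $\rho$ is inserted into a position $M$. The remaining steps insert further rules of the players, apart from trivial steps from $H_m$ to itself. The partners that matter are therefore $M$ and these further rules.

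A player's rule answers $\delta$ iff it belongs to player 1, and this holds iff it lies in $\mathcal U$. Both claims now follow from Definition 5. □

**Proposition 16.**

(a) If $Z$ contains a fault of player $1-i$, there is an $i$-move from $[Z]$ to $\omega$. There is a 1-move to $\omega$ from every position with assumptions $X_m$, $m\in\{1,2\}$, whose conditions form a nonempty subset of $K\setminus\{w,c_1\}$.

(b) Let $R=R(k-1,v',v)$ be legal and let $i$ own $k$. The $i$-moves from $[R]$ reach all legal $[R(k,v,v'')]$. Every other position they reach contains a fault of player $i$.

(c) The 0-moves from $H_m$ reach all legal $[R(0,v^m,v')]$. From every other position they reach, there is a 1-move either to $\omega$ or to a position all of whose 0-moves end in positions $[Z]$ with $c_0\in Z$.

*Proof.* (a) Let $D\subseteq Z$ be the fault. Insert $w\leftarrow c_i,D$ into $\omega$. Use M2 to add the rest of $Z$, and to remove $c_i$ if $c_i\notin Z$.

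For the second claim, let $Z$ be the set of conditions. Insert the entry rule $w\leftarrow c_1$, and also $z\leftarrow c_1$ if $z\notin Z$. Add $Z\cap\Omega$ by M2. Finally insert the entry rule $c_1\leftarrow y$ for some $y\in Z$.

(b) The legal rows are reached by undoing one M1 rule in each track.

During any $i$-move from $[R]$, the conditions other than $z$ are tokens of $R$, tokens of phase $k$, the atom $c_i$ and, for $i=1$, atoms $q_j$. They never contain a fault of the opponent, so M3 cannot be undone. Hence $c_i$, once added, stays and is a fault.

If $c_i$ is never added, every track remains nonempty. So any $q_j$ that is added creates a fault, and it stays. In the remaining case only M1 rules are undone, and a token of phase $k$ is present at the end. If there is no fault, all tokens of $R$ are gone, each track has exactly one token, and the resulting row is legal. By the form of M1, it is a row $R(k,v,v'')$.

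(c) The legal rows are reached by undoing E0 rules.

During a 0-move from $H_m$, the only conditions that can appear are $z$, $c_0$ and tokens $[0,j,v^m_j,\nu]$. If the move ends with assumptions $X_m$, or with a fault of player 0, part (a) applies. Otherwise it ends in a legal row, or in some $[Z]$ where $Z$ consists of tokens of phase 0 and misses a track $j$.

In the last case player 1 moves to $[Z\cup\{q_j\}]$. This position contains no fault of player 1 and no token of odd phase. So a 0-move from it must begin by adding $c_0$, and cannot remove it. □

**Proposition 17.** For every fixed point $\mathcal U$ of $F$ there is a labelling, and for every labelling there is a fixed point $\mathcal U$, such that for $m=1,2$,
$$H_m\in\mathcal U\iff(0,v^m)\text{ is losing}.$$

*Proof.* Let $\mathcal U$ be a fixed point. Proposition 15 applies by Proposition 10(a). So a conditional position is in $W_i$ iff some $i$-move from it ends outside $W_{1-i}$, and for $i=0$ this also holds for $H_m$. The position $\omega$ is in neither set. By Proposition 16(a), a position containing a fault of player $i$ is in $W_{1-i}$.

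Let $i$ own $k$. Declare $(k,v)$ winning if some legal $[R(k,v,v'')]$ lies outside $W_{1-i}$. By Proposition 16(b), a legal $[R(k-1,v',v)]$ lies in $W_i$ iff $(k,v)$ is winning. Applying this with $k+1$ in place of $k$ shows that we have defined a labelling. The other positions in Proposition 16(c) all lie in $W_1$. Hence $H_m\in W_0$ iff $(0,v^m)$ is winning.

Conversely, let a labelling be given. Define $G(\mathcal U)$ to agree with $F(\mathcal U)$ except on the legal rows of odd phase. Put such a position $[R(k,v,v')]$ into $G(\mathcal U)$ iff $(k+1,v')$ is losing. The operator $G$ is monotone, so it has a fixed point $\mathcal U$.

Proposition 15 applies to $\mathcal U$. Legal rows contain no faults, so it is still true that a position containing a fault of player $i$ lies in $W_{1-i}$. By Propositions 15(b) and 16(b), a legal $[R(k,v,v')]$ of even phase is in $W_1$ iff $(k+1,v')$ has a losing successor, that is, iff it is winning.

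By Propositions 15(a) and 16(b), a legal $[R(k,v,v')]$ of odd phase therefore lies outside $F(\mathcal U)$ iff $(k+1,v')$ is winning. Thus $F(\mathcal U)=G(\mathcal U)=\mathcal U$. The claim about $H_m$ follows from Proposition 16(c) as before. □

## 6 Preferred Answer Sets

We continue with the program of Section 5.

**Proposition 18.** Fix an attack relation, and let $\mathcal U$ be its set of unattacked structures.

(a) If $H_2\in\mathcal U$, then $S_1$ is neither preferred nor branch-preferred.

(b) If $H_1\notin\mathcal U$, then $S_1$ is not preferred.

(c) If $H_1\in\mathcal U$ and $H_2\notin\mathcal U$, then no complete structure attacks $S_1$. So $S_1$ is preferred and branch-preferred.

*Proof.* Put $\gamma_1=\alpha$ and $\gamma_2=\beta$. The unconditional rules whose heads occur in positive bodies are the E0 rules, so Proposition 10(b) applies. We first prove two claims, for $m=1,2$.

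*Claim 1. If $H_m\in\mathcal U$, then $\gamma_m\sqsubseteq_{\mathcal U}C$ for every unconditional $C\sqsubseteq S_m$ that concludes $head(\gamma_m)$ and has $X_m\subseteq X(C)$.*

For $x\in K$, choose an E0 rule for $m$ with a head $y\ne x$, and insert it into the E1 rule $x\leftarrow y$ for $m$. The result contains only two tags, so it lies in $\mathcal U$ by Proposition 10(c). Also $\varepsilon_{3-m}\in\mathcal U$. Together with $H_m$, these structures supply each atom of $S_m$ other than $head(\gamma_m)$ as a single conclusion, with assumptions inside $X_m$. Join $\gamma_m$ with those needed for $C$, and then use R3. The same unions, whatever $\mathcal U$ is, show that $S_1$ and $S_2$ are complete structures.

*Claim 2. If $H_m\notin\mathcal U$, then $\gamma_m\not\sqsubseteq_{\mathcal U}S_m$.*

A path from $\gamma_m$ to $S_m$ uses only R2 and R3. So it has an unconditional partner $U$ that concludes $h$. To derive $h$ one needs $\omega$ and an entry rule. Hence $X_m\subseteq X(U)$ by Proposition 1(c), and $H_m\cup U=U$.

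If $U$ concludes $a$, then $\alpha\cup U=U$, and the unattacked rule $\beta$ attacks $U$. Otherwise $\alpha$ does not lead to $U$, and by Proposition 10(b) $U$ does not answer $\delta$. Since $H_m\notin F(\mathcal U)$, some path from a rule of player 0 to $H_m$ has no partner answering $\delta$. Extend it by the step to $U$ with partner $U$. This shows $U\notin F(\mathcal U)$. In both cases $U\notin\mathcal U$, which proves the claim.

(a) Every derivation tree of $S_1$ has a leaf $\alpha$. Nothing attacks $\beta$, so the attack $(\beta,\alpha)$ follows the branch from this leaf to the root. By Claim 1, left steps then give $(S_2,S_1)$. Hence every tree is branch-blocked and every derivation is blocked.

(b) By Claim 2 and Proposition 10(b), $S_1$ does not answer $\delta$, so by (1) it does not attack $\delta$. Every derivation of $S_1$ contains an E0 rule $s$ with $s\cup S_1=S_1$. The attack derivation $(\delta,s),(\delta,S_1),(S_3,S_1)$ blocks it.

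(c) Suppose that an attack of a complete structure against $S_1$ is derivable. The first target is not $\delta$, which does not lead to $S_1$. The first pair is not $(\beta,\alpha)$, because the only complete structure to which $\beta$ leads is $S_2$, and Claim 2 applies.

So the derivation starts with $(\delta,s)$ for a rule $s$ of player 0, and ends with $(S_3,S_1)$. Every attacker in it has the form $\langle\{d\}\hookleftarrow X\rangle$ with $X\supseteq X(\delta)$.

Consider the right step at which the target first concludes $a$. No conditional structure concludes $a$, so this step uses R2, and its partner $C$ concludes $a$. By Proposition 1(c), $X(C)\supseteq X(\alpha)\supseteq X_1$. By Claim 1, $C$ answers $\delta$. Thus $C$ attacks $\delta$ and, by a right step without partner, every attacker in the derivation. The step is therefore forbidden. □

**Theorem 19.** Consider finite propositional prioritized programs.

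(a) Choose, in any way, an attack relation for each irredundant program. Deciding whether a given answer set of an irredundant program is preferred under the chosen relation is EXPTIME-hard. The same holds for branch-preferred answer sets.

(b) Deciding whether a given answer set of an arbitrary program is preferred under some attack relation is NEXPTIME-complete.

Both lower bounds hold for irredundant programs without strong negation that have exactly three answer sets, even if these are supplied with the input.

*Proof.* (a) Translate an instance of Proposition 14(a). The game has one labelling, and $(0,v^1)$ is losing. By Theorem 8 and Proposition 17, under every attack relation $H_1$ is unattacked, and $H_2$ is attacked iff $(0,v^2)$ is winning. By parts (a) and (c) of Proposition 18, this is exactly when $S_1$ is preferred, and also exactly when it is branch-preferred.

(b) Translate an instance of Proposition 14(b). By Theorem 8 and Propositions 17 and 18, $S_1$ is preferred under some attack relation iff some labelling makes $(0,v^1)$ losing and $(0,v^2)$ winning.

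For the upper bound, a program with $l$ atoms has $2^{O(l)}$ structures, and they can be listed in exponential time. Guess a relation $T$ and a derivation $\sigma$ of the given answer set without repetitions. Computing $\Gamma_{N(T)}(T)$ is a reachability problem on pairs of structures. So is testing whether $\sigma$ is blocked. Both take exponential time. □

## 7 Conclusions

The rules Q1–Q6 do not by themselves determine an attack relation. For irredundant programs, the choice of unattacked structures is exactly the choice of a fixed point of $F$. No such choice rescues Principle III, and no choice gives a polynomial-time test for preferred answer sets, since P $\neq$ EXPTIME. In particular, a polynomial-time compilation into ordinary programs in the style of [4] would imply NP $=$ EXPTIME.

The difficulty does not come from the number of answer sets. It comes from the exponentially many conditional structures that unfolding creates, together with the alternation between the two kinds of negative premise.

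Blocking along branches restores the selection property under the assumptions of Theorem 13, but remains EXPTIME-hard. We have not examined Principles I and IV of [9] for this variant. Also open are the complexity of deciding whether an arbitrary program has an attack relation, and the exact complexity of the problem in Theorem 19(a) for natural choices of the relation.
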